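Claude

*Autonomous unpublished manuscript*

PAPER

# How Much Does the Update Order Matter in Gauss-Seidel HALS? Exact Local Rates in the Limit of a Small Lower Bound

**SUMMARY** The Gauss-Seidel Hierarchical Alternating Least Squares (GSHALS) algorithm computes a regularized Nonnegative Matrix Factorization (NMF) with $K$ components, keeping all entries at or above a small constant $\epsilon$. Its columns can be updated in an interleaved or a grouped order, and published experiments favor sometimes one and sometimes the other. We ask what decides the winner and how large the margin can be. We answer this for the local linear convergence rate in the limit $\epsilon\to0$, near any local minimizer of the unregularized problem that is strictly complementary and nondegenerate up to scaling. We first obtain the leading term of the rate for every column order. It depends on the order only through the signed crossings of a chord diagram. We then show that the worst-case slowdown of the grouped order relative to the interleaved one is exactly $1/\sin^2(\pi/2K)$, and that no order is worse, whereas its best-case speedup is $K/2+O(\log K)$. In the same regime, reversing one loop of the grouped order gives it the rate of the interleaved order. Exact alternating minimization over the two factors is never faster per round than the interleaved order, and is up to $K$ times slower.

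**key words:** *nonnegative matrix factorization, hierarchical alternating least squares algorithm, update order, convergence rate, chord diagram*

## 1. Introduction

Nonnegative Matrix Factorization (NMF) [1] approximates a nonnegative $M\times N$ matrix $X$ by $WH^{\mathrm T}$, where $W=[w_1,\ldots,w_K]$ and $H=[h_1,\ldots,h_K]$ are nonnegative. We assume $K\ge2$ and measure the error by
$$F(W,H)=\tfrac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2 .$$
When $H$ should be sparse and smooth, one considers the problem
$$\begin{array}{ll}\text{minimize}&F(W,H)+\alpha_{\rm sp}\|H\|_1+\dfrac{\alpha_{\rm sm}}2\|LH\|_{\mathrm F}^2\\[1mm] \text{subject to}&W\ge\epsilon,\ H\ge\epsilon .\end{array}\tag{1}$$
Here $\alpha_{\rm sp}$, $\alpha_{\rm sm}$ and $\epsilon$ are positive, $L$ is any real matrix with $N$ columns, and both $\|\cdot\|_1$ and the inequalities are entrywise.

The Hierarchical Alternating Least Squares (HALS) algorithm of Cichocki et al. [2], [3] updates one column at a time. Kimura and Takahashi [4] showed that its update of $h_k$ can increase the objective value of (1). Their Gauss-Seidel HALS (GSHALS) algorithm updates the entries of $h_k$ successively, and they proved that all its limit points are stationary for every fixed order of the columns. They tested the *interleaved* order
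$$w_1\to h_1\to w_2\to h_2\to\cdots\to w_K\to h_K\tag{2}$$
and the *grouped* order
$$w_1\to\cdots\to w_K\to h_1\to\cdots\to h_K .\tag{3}$$
On random data and facial images, (3) took two to four times as many rounds as (2). On two other datasets it took fewer. The comparison matters because (3) is the order of the usual fast implementations [5]. It is also the order that imitates Alternating Nonnegative Least Squares (ANLS) [6], which minimizes exactly over $W$ and then over $H$.

The available theory does not compare the two orders. Convergence theorems for block coordinate descent, such as [7], do not give exact constants. Following Keller [8], Uschmajew [9] proved local linear convergence of alternating least squares by relating it to a semidefinite Gauss-Seidel iteration. We use the same linearization. The slow adjustment of column scales in regularized factorizations was observed by Papalexakis et al. [10] and analyzed on a toy problem by Cohen and Leplat [11].

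For linear systems, the effect of the ordering is a classical subject [12], [13]. Sun and Ye [14] used a nearly all-ones matrix to prove a quadratic gap between cyclic and randomized coordinate descent. Our slow example is related to theirs, but in theirs all fixed orders are equally slow. Our fast example relies on the fact that a skew-symmetric term can speed up the slowest mode of a linear system, which is known from the study of diffusions [15].

The objective of this paper is to determine which features of the data and of the order decide the comparison, and how large the difference can be. We consider the local linear rate as $\epsilon\to0$, near a minimizer of $F$ that is regular in the sense of Sect. 2.2. We first compute its leading term for all $(2K)!$ column orders and for ANLS (Theorem 1). We then find the exact worst case of each of them relative to (2), and the best case of (3) up to an additive logarithm (Theorem 2). To our knowledge, neither the formula nor these comparisons were known. One consequence is that, in this regime, the *mirrored* order
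$$w_1\to\cdots\to w_K\to h_K\to\cdots\to h_1\tag{4}$$
has the rate of (2), although its cost per round is that of (3).

## 2. Update Orders and Regular Factorizations

### 2.1 Schedules and Their Crossings

A *column order* $\sigma$ assigns the positions $1,\ldots,2K$ to the columns of $W$ and $H$. In one round, GSHALS visits the columns in this order. At $w_k$, it solves (1) with respect to $w_k$. At $h_k$, it solves (1) with respect to each entry of $h_k$ once, in a fixed order.

By a *schedule* we mean either a column order or ANLS. A *block* is a set of variables updated simultaneously. We label (2) and (3) by "int" and "grp".

For a column order, define the skew-symmetric $K\times K$ matrix $S_\sigma$ by
$$\begin{aligned}(S_\sigma)_{jk}=\tfrac12\big[&\operatorname{sgn}(\sigma(w_j)-\sigma(w_k))-\operatorname{sgn}(\sigma(w_j)-\sigma(h_k))\\&-\operatorname{sgn}(\sigma(h_j)-\sigma(w_k))+\operatorname{sgn}(\sigma(h_j)-\sigma(h_k))\big].\end{aligned}\tag{5}$$
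Place the $2K$ columns around a circle in the order $\sigma$, and join $w_k$ to $h_k$ by a chord. Then $(S_\sigma)_{jk}=\pm1$ if chords $j$ and $k$ cross, and $(S_\sigma)_{jk}=0$ otherwise. The orders (2) and (4) have no crossings. In (3) every two chords cross, and $(S_{\rm grp})_{jk}=\operatorname{sgn}(j-k)$.

### 2.2 Regular Pairs

Let $U=[u_1,\ldots,u_K]$ and $V=[v_1,\ldots,v_K]$ be nonnegative factors with no zero column. We call an entry *free* if it is positive in $(U,V)$, and *active* otherwise.

For $x\in\mathbb R^K$, let $e^x\cdot(W,H)$ be the pair with columns $e^{-x_k}w_k$ and $e^{x_k}h_k$. This scaling leaves $F$ unchanged. Let $p_k$ be the direction that equals $u_k$ in the column $w_k$ and vanishes elsewhere. Let $q_k$ be the direction that equals $v_k$ in the column $h_k$ and vanishes elsewhere. The scaling directions at $(U,V)$ are then $n_k=q_k-p_k$.

We call $(U,V)$ a *regular pair* if the following hold.

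- **(R1)** $\nabla F(U,V)$ is zero at the free entries and positive at the active entries.
- **(R2)** The Hessian $G_0$ of $F$ with respect to the free entries is positive semidefinite, and its kernel is spanned by $n_1,\ldots,n_K$.

These are strict complementarity and the second-order sufficient condition modulo scaling. Both are invariant under scaling. Let $\beta_k$ be the sum of the entries of $\nabla_{h_k}F(U,V)$.

**Lemma 1:** At a regular pair, $\beta_k>0$ for every $k$.

*Proof:* Suppose that $\beta_k=0$. By (R1), $\nabla_{h_k}F=0$ and all entries of $v_k$ are free. For $j\ne k$ we have
$$u_k^{\mathrm T}\nabla_{w_j}F=u_k^{\mathrm T}(UV^{\mathrm T}-X)v_j=v_j^{\mathrm T}\nabla_{h_k}F=0,$$
so $u_k$ vanishes wherever $u_j$ does. Replacing $(u_j,v_k)$ by $(u_j+su_k,\,v_k-sv_j)$ therefore changes only free entries, and it preserves $UV^{\mathrm T}$. By (R2), this direction is a combination of $n_1,\ldots,n_K$. This is impossible, because it moves $u_j$ but not $v_j$. □

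In particular, a regular pair has a nonzero residual. We define
$$c_k=\sqrt{\alpha_{\rm sp}\|v_k\|_1\beta_k},\qquad a_k=\frac{\|u_k\|^2\|v_k\|^2}{2c_k},\qquad R_{jk}=\frac{u_j^{\mathrm T}u_k}{\|u_j\|\|u_k\|}\,\frac{v_j^{\mathrm T}v_k}{\|v_j\|\|v_k\|},\tag{6}$$
where $\|\cdot\|$ denotes the Euclidean norm for vectors and the spectral norm for matrices. These quantities are invariant under scaling. The matrix $R$ consists of the cosines between the components $u_kv_k^{\mathrm T}$. It is thus a correlation matrix, that is, positive semidefinite with unit diagonal.

Scaling multiplies $\|v_k\|_1$ by $e^{x_k}$ and $\beta_k$ by $e^{-x_k}$. Hence there is a unique scaling for which
$$\alpha_{\rm sp}\|v_k\|_1=\beta_k=c_k,\qquad k=1,\ldots,K.\tag{7}$$

## 3. Local Convergence Rate

Let $A=\operatorname{diag}(a_1,\ldots,a_K)$, and let $\odot$ denote the entrywise product. We put
$$Q_\sigma=\begin{cases}A^{1/2}(I+R\odot S_\sigma)A^{1/2}&\text{for a column order},\\ A^{1/2}RA^{1/2}&\text{for ANLS},\end{cases}\qquad \tau_\sigma=\max_{\mu}\frac{|\mu|^2}{\operatorname{Re}\mu},\tag{8}$$
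where $\mu$ ranges over the eigenvalues of $Q_\sigma$. We will see that their real parts are positive.

The *convergence factor* $\rho$ of an iteration at a point $z^*$ is the supremum of $\limsup_l\|z^{(l)}-z^*\|^{1/l}$ over all runs converging to $z^*$. Its *time constant* is $-1/\ln\rho$. This is the asymptotic number of rounds that the slowest runs need to reduce the error by the factor $e$.

**Theorem 1:** Let $(U,V)$ be a regular pair scaled as in (7). There is a neighborhood $\mathcal U$ of $(U,V)$, independent of $\epsilon$, such that the following hold for all sufficiently small $\epsilon>0$.

1. Problem (1) has a strict local minimizer $(W_\epsilon,H_\epsilon)$ with $(\sqrt\epsilon\,W_\epsilon,\ H_\epsilon/\sqrt\epsilon)=(U,V)+O(\sqrt\epsilon)$.
2. Every schedule converges to this minimizer from every feasible initial solution with $(\sqrt\epsilon\,W^{(0)},\ H^{(0)}/\sqrt\epsilon)\in\mathcal U$.

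Moreover, the time constant $t_\sigma(\epsilon)$ of the schedule $\sigma$ at this minimizer satisfies
$$\lim_{\epsilon\to0}\sqrt\epsilon\;t_\sigma(\epsilon)=\tau_\sigma .\tag{9}$$

We prove the theorem through four lemmas, after two changes of variables. Put $\eta=\sqrt\epsilon$ and substitute $(W/\eta,\eta H)$ for $(W,H)$. Then (1) becomes
$$\begin{array}{ll}\text{minimize}&F(W,H)+\eta\alpha_{\rm sp}\displaystyle\sum_{n,k}H_{nk}+\frac{\eta^2\alpha_{\rm sm}}2\|LH\|_{\mathrm F}^2\\ \text{subject to}&W\ge\eta^3,\ H\ge\eta .\end{array}\tag{10}$$
Exact block minimization commutes with this substitution, so we work with (10).

Let $z$ be the vector of free entries and $z_0$ its value at $(U,V)$. Let $g_\eta(z)$ be the objective value of (10) when all active entries are at their bounds. It is a polynomial in $(\eta,z)$. Let the columns of $Y$ form a basis of $(\ker G_0)^\perp$. Then
$$z=e^x\cdot(z_0+Yy)$$
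defines analytic coordinates $(x,y)$ near $z_0$. In these coordinates $g_\eta$ has the form
$$\hat g_\eta(x,y)=g_0(z_0+Yy)+\eta\,\psi(x,y)+O(\eta^2),\tag{11}$$
and this expansion may be differentiated.

At $y=0$, the sparseness term contributes $\alpha_{\rm sp}\|v_k\|_1e^{x_k}$ to $\psi$ for each $k$. Raising the active entries of $h_k$ from $0$ to $\eta$ contributes $\beta_ke^{-x_k}$. Nothing else is of first order in $\eta$. By (7),
$$\phi(x):=\psi(x,0)=2\sum_{k=1}^Kc_k\cosh x_k.\tag{12}$$
We write $C=\nabla^2\phi(0)=\operatorname{diag}(2c_1,\ldots,2c_K)$.

**Lemma 2:** For small $\eta>0$, the function $g_\eta$ has a unique critical point $z_\eta$ in a fixed neighborhood of $z_0$. It satisfies $z_\eta=z_0+O(\eta)$ and gives a strict local minimizer of (10). At this point,
$$\nabla^2\hat g_\eta=\begin{bmatrix}\eta C+O(\eta^2)&O(\eta)\\O(\eta)&Y^{\mathrm T}G_0Y+O(\eta)\end{bmatrix}.\tag{13}$$

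*Proof:* By (11), the map $(\eta^{-1}\nabla_x\hat g_\eta,\nabla_y\hat g_\eta)$ extends analytically to $\eta=0$. It vanishes at $(\eta,x,y)=0$. There its Jacobian with respect to $(x,y)$ is block triangular, with positive definite diagonal blocks $C$ and $Y^{\mathrm T}G_0Y$. The implicit function theorem gives $z_\eta$, and (13) follows from (11).

The matrix (13) is positive definite for small $\eta>0$, because the Schur complement of its lower right block is $\eta C+O(\eta^2)$. By continuity, the free entries exceed their bounds and the gradient is positive at the active entries. Hence the point is a strict local minimizer. □

**Lemma 3:** For small $\eta$ and a starting point near $(U,V)$, one round puts all active entries at their bounds. The result is continuous in $\eta$ and the starting point. While the iterates stay near $(U,V)$, later rounds act by a map $z\mapsto\Psi_\eta(z)$ that is analytic in $(\eta,z)$ near $(0,z_0)$. Its Jacobian at $z_\eta$ is
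$$I-T_\eta^{-1}G_\eta,\tag{14}$$
where $G_\eta=\nabla^2g_\eta(z_\eta)$. The matrix $T_\eta$ is obtained from $G_\eta$ by setting the $(i,i')$ entry to zero whenever variable $i'$ is updated later than variable $i$.

*Proof:* Each block lies within one factor, so it supports no nonzero vector of $\ker G_0$. The diagonal blocks of $G_0$ are therefore positive definite.

For a given block, put its active entries at their bounds and solve the linear stationarity equations for its free entries. The result is analytic in $\eta$ and the other variables. At $\eta=0$ and $(U,V)$ it is the current block. By (R1) and continuity, the result nearby is feasible and has a positive gradient at its active entries. It is thus a strict local minimizer of the convex block subproblem, and hence its unique solution.

Composing these updates proves all claims but the last. Differentiating the stationarity equations of all blocks gives $T_\eta\,dz'+(G_\eta-T_\eta)\,dz=0$ for $z'=\Psi_\eta(z)$, which yields (14). □

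The next lemma is where the chord diagram enters.

**Lemma 4:** For $\eta=0$, the matrix (14) has the eigenvalue $1$ with algebraic multiplicity $K$, and its other eigenvalues have modulus less than $1$. As $\eta\downarrow0$, its spectral radius is $1-\eta/\tau_\sigma+o(\eta)$.

*Proof:* The eigenvalues of (14) are the numbers $1-\nu$ with $\det(G_\eta-\nu T_\eta)=0$. We have $T_0+T_0^{\mathrm T}=G_0+D$, where $D$ is the positive definite block diagonal part of $G_0$.

Suppose that $G_0\xi=\nu T_0\xi$ with $\xi\ne0$. Put $\gamma=\xi^*G_0\xi\ge0$ and $d=\xi^*D\xi>0$. Then $2\xi^*T_0\xi=d+\gamma+\mathrm i\omega$ for some real $\omega$, so
$$1-\nu=\frac{d-\gamma+\mathrm i\omega}{d+\gamma+\mathrm i\omega}.$$
Thus either $\nu=0$ or $|1-\nu|<1$.

Define the $K\times K$ matrix $B$ by $B_{jk}=n_j^{\mathrm T}T_0n_k$. Since $G_0n_k=0$, the matrix $B+B^{\mathrm T}=[n_j^{\mathrm T}Dn_k]$ is positive definite. In particular, $B$ is nonsingular.

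Let $J_\eta$ be the Jacobian of $(x,y)\mapsto z$ at the critical point. Then $J_\eta^{\mathrm T}G_\eta J_\eta$ is (13), and $J_\eta\to J_0=[n_1,\ldots,n_K,Y]$. Dividing the first $K$ rows by $\nu$ and by $\eta$, respectively, we obtain
$$\begin{aligned}\lim_{\nu\to0}\nu^{-K}\det\big(J_0^{\mathrm T}(G_0-\nu T_0)J_0\big)&=\det(-B)\det(Y^{\mathrm T}G_0Y),\\ \lim_{\eta\to0}\eta^{-K}\det\big(J_\eta^{\mathrm T}(G_\eta-\eta\lambda T_\eta)J_\eta\big)&=\det(C-\lambda B)\det(Y^{\mathrm T}G_0Y).\end{aligned}$$
The first limit is nonzero, so $\nu=0$ has multiplicity exactly $K$ at $\eta=0$. The second limit is locally uniform in $\lambda\in\mathbb C$. By Hurwitz's theorem, (14) has $K$ eigenvalues $1-\eta\lambda_i+o(\eta)$, where the $\lambda_i$ are the roots of $\det(C-\lambda B)$. The remaining eigenvalues stay in a disc of radius less than $1$.

It remains to compute $B$. The Hessian of $F$, evaluated on directions $(\dot W,\dot H)$ and $(\dot W',\dot H')$, is
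$$\langle\dot WV^{\mathrm T}+U\dot H^{\mathrm T},\ \dot W'V^{\mathrm T}+U\dot H'^{\mathrm T}\rangle+\langle UV^{\mathrm T}-X,\ \dot W\dot H'^{\mathrm T}+\dot W'\dot H^{\mathrm T}\rangle.\tag{15}$$
Take the first direction from $\{p_j,q_j\}$ and the second from $\{p_k,q_k\}$. In all four cases the first term of (15) equals
$$P_{jk}=(u_j^{\mathrm T}u_k)(v_j^{\mathrm T}v_k).$$
The second term is either zero or $v_k^{\mathrm T}\nabla_{h_k}F$, which is also zero by (R1).

The part of $G_0$ belonging to one column is diagonal, so $T_0$ retains it regardless of the order within the column. Write $[b\preceq b']=1$ if column $b$ is updated no later than column $b'$, and $0$ otherwise. Then
$$B_{jk}=P_{jk}\big([w_k\preceq w_j]-[h_k\preceq w_j]-[w_k\preceq h_j]+[h_k\preceq h_j]\big).$$
For a column order, the parenthesis is $1$ if $j=k$ and $(S_\sigma)_{jk}$ otherwise. For ANLS it is always $1$.

By (6), we get $C^{-1/2}BC^{-1/2}=Q_\sigma$. This matrix has a positive definite symmetric part, and its eigenvalues are $\mu_i=1/\lambda_i$. Hence
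$$\min_i\operatorname{Re}\lambda_i=\min_i\frac{\operatorname{Re}\mu_i}{|\mu_i|^2}=\frac1{\tau_\sigma}>0,$$
and the claim follows. □

**Lemma 5:** There is a fixed neighborhood of $z_0$ from which the iterates of $\Psi_\eta$ remain in the domain of Lemma 3 and converge to $z_\eta$, for all small $\eta>0$.

*Proof:* The map $\Psi_0$ fixes $z_0$ and commutes with scaling. A round therefore has the form
$$x'=x+r_1(y)+O(\eta),\qquad y'=r_2(y)+O(\eta),$$
with $r_1(0)=0$ and $r_2(0)=0$. By Lemma 4, the Jacobian of $r_2$ at $0$ has spectral radius less than $1$. So there are a norm for $y$ and constants $\delta>0$ and $\theta\in(0,1)$ such that
$$\|y'\|\le\theta\|y\|+O(\eta),\qquad\|x'-x\|=O(\|y\|+\eta)$$
on the box $\|x\|,\|y\|\le\delta$. We take $\delta$ so small that Lemmas 2 and 3 apply on the box.

Start with $\|x_0\|,\|y_0\|\le\delta'$, and suppose that the iterates with indices less than $m$ lie in the box. Then $\|y_l\|\le\theta^l\delta'+O(\eta)$ for $l\le m$. Put $l_0=\lceil\ln\eta/\ln\theta\rceil$. Summing the increments gives
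$$\|x_l\|=O\big(\delta'+\eta\ln(1/\eta)\big),\qquad l\le\min(m,l_0).$$
If $m>l_0$, then $y_{l_0}$ and $y_m$ are $O(\eta)$. By (11), the objective value at these two iterates is $g_0(z_0)+\eta\phi(x)+O(\eta^2)$. Since the objective value never increases,
$$\phi(x_m)\le\phi(x_{l_0})+O(\eta).$$
All constants are independent of $m$, and $\phi(x)-\phi(0)\ge\min_kc_k\,\|x\|^2$. For small $\delta'$ and $\eta$, the $m$-th iterate therefore lies in the box. By induction, all iterates do.

The map $\Psi_\eta$ is continuous and strictly decreases $g_\eta$ except at critical points. Hence every limit point is critical, and it equals $z_\eta$ by Lemma 2. □

*Proof of Theorem 1:* Statement 1 is Lemma 2, and statement 2 follows from Lemmas 3 and 5. If a map is differentiable at a fixed point and its Jacobian there has spectral radius less than $1$, then the convergence factor equals that spectral radius [16, Theorem 10.1.4]. Thus Lemma 4 gives (9). □

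The argument is not tied to the penalties in (1). Consider $F+\frac\eta2(\|W\|_{\mathrm F}^2+\|H\|_{\mathrm F}^2)$ on $W,H\ge0$, and scale a regular pair so that $\|u_k\|=\|v_k\|$. Then (12) is replaced by $\sum_k\|u_k\|\|v_k\|\cosh2x_k$. The same proof gives $\eta\,t_\sigma\to\tau_\sigma$ as $\eta\to0$, now with $a_k=\|u_k\|\|v_k\|/4$.

## 4. Comparison of Update Orders

If $\sigma$ has no crossings, then $Q_\sigma=A$. The column scales relax independently, and $\tau_\sigma=a_{\max}:=\max_ka_k$. This applies to (2), so for any schedule we define
$$\kappa_\sigma=\frac{\tau_\sigma}{a_{\max}}=\lim_{\epsilon\to0}\frac{t_\sigma(\epsilon)}{t_{\rm int}(\epsilon)} .$$
In the following theorem, suprema are taken over all nonnegative matrices $X$ and all their regular pairs with $K$ columns.

**Theorem 2:** The following hold for every $K\ge2$.

1. For every column order, $\kappa_\sigma>1/K$ and
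$$\sup\kappa_\sigma=1+\|S_\sigma\|^2\le\frac1{\sin^2(\pi/2K)},$$
with equality for the grouped order. In particular, $\kappa_\sigma=1$ at all regular pairs if and only if $\sigma$ has no crossings.
2. The best-case speedup of the grouped order satisfies
$$\frac{K+1}2\le\sup\frac1{\kappa_{\rm grp}}\le\frac{K+1}2+\ln\Big(K+\frac12\Big).$$
3. At every regular pair $\kappa_{\rm ANLS}\ge1$, and $\sup\kappa_{\rm ANLS}=K$.
4. If a regular pair has $R_{jk}\ge r>0$ and $a_k\ge\theta a_{\max}>0$ for all $j$ and $k$, then
$$\kappa_{\rm grp}\ge\tfrac14\max\{0,\ \theta r(K-1)-\sqrt K\}^2,\qquad\kappa_{\rm ANLS}\ge\theta rK .$$

Statements 1–3 remain true when the suprema are restricted to $M=N=2K$ and to regular pairs that minimize $F$ globally over $W,H\ge0$.

Statement 4 shows that the quadratic slowdown is not confined to special examples. It occurs whenever many components are mutually correlated and have comparable $a_k$.

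For the proof, we regard $\kappa_\sigma$ as a function of an arbitrary correlation matrix $R$ and a positive vector $a$. For ANLS, $\tau_\sigma$ is then the largest eigenvalue of $Q_\sigma$. This function is continuous, and it is unchanged when $a$ is multiplied by a positive constant. We first bound it, and then show that the extremal data can be approached by NMF problems.

### 4.1 Largest Slowdown

**Lemma 6:** For a column order, $1/K<\kappa_\sigma\le1+\|S_\sigma\|^2$. The upper bound is attained when $R$ is the all-ones matrix and all $a_k$ are equal.

*Proof:* We have $\tau_\sigma\ge\max\operatorname{Re}\mu\ge\operatorname{tr}A/K>a_{\max}/K$.

Let $\xi$ be a unit eigenvector of $Q_\sigma$ with eigenvalue $\mu$, and put $\zeta=A^{1/2}\xi$. Since $R\odot S_\sigma$ is skew-symmetric, $\mu=\|\zeta\|^2(1+\mathrm i\omega)$ with $\omega$ real and $|\omega|\le\|R\odot S_\sigma\|$. Hence
$$|\mu|^2/\operatorname{Re}\mu=\|\zeta\|^2(1+\omega^2)\le a_{\max}\big(1+\|R\odot S_\sigma\|^2\big).$$
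Write $R=\sum_ir_ir_i^{\mathrm T}$ and $D_i=\operatorname{diag}(r_i)$. Then $R\odot S_\sigma=\sum_iD_iS_\sigma D_i$ and $\sum_iD_i^2=I$. The Cauchy–Schwarz inequality now gives Schur's bound $\|R\odot S_\sigma\|\le\|S_\sigma\|$.

In the stated extremal case $Q_\sigma=a_{\max}(I+S_\sigma)$, which has the eigenvalue $a_{\max}(1+\mathrm i\|S_\sigma\|)$. □

**Lemma 7:** The two inequalities in statement 4 hold.

*Proof:* Normalize $a_{\max}=1$. All entries of $Q_{\rm ANLS}$ are at least $\theta r$, so its largest eigenvalue is at least $\theta rK$.

Write $Q_{\rm grp}=A+\Omega$. The matrix $\Omega$ is skew-symmetric, and its entries below the diagonal are at least $\theta r$. Its lower left $\lceil K/2\rceil\times\lfloor K/2\rfloor$ block shows that $\|\Omega\|\ge\theta r(K-1)/2$.

Let $\Delta$ be the strictly triangular part of a Schur form of $Q_{\rm grp}-\frac12I$. Taking Hermitian parts gives
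$$\tfrac12\|\Delta-\Delta^*\|_{\mathrm F}=\tfrac12\|\Delta+\Delta^*\|_{\mathrm F}\le\|A-\tfrac12I\|_{\mathrm F}\le\tfrac12\sqrt K .$$
Taking skew-Hermitian parts then gives $\|\Omega\|\le\max|\operatorname{Im}\mu|+\frac12\sqrt K$. Finally, $0<\operatorname{Re}\mu\le1$ implies $\tau_{\rm grp}\ge\max|\operatorname{Im}\mu|^2$. □

### 4.2 Largest Speedup

Crossings can also help, because they couple a slow component to faster ones. The next lemma limits this effect, and the one after it nearly attains the limit.

**Lemma 8:** $1/\kappa_{\rm grp}\le(K+1)/2+\ln(K+\frac12)$.

*Proof:* Write $Q=Q_{\rm grp}$ and normalize $\tau_{\rm grp}=1$, so that $1/\kappa_{\rm grp}=a_{\max}$. Every eigenvalue of $Q$ has $0<\operatorname{Re}\mu_i\le1$. Hence $m:=\sum_ka_k=\sum_i\operatorname{Re}\mu_i\le K$. Since $2^s\le1+s$ on $[0,1]$,
$$2^m\le\prod_i(1+\operatorname{Re}\mu_i)\le\prod_i|1+\mu_i|=\det(I+Q).\tag{16}$$

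If a real matrix $\Gamma$ has a positive definite symmetric part, then for any real vector $r$,
$$\det(\Gamma+rr^{\mathrm T})=(1+r^{\mathrm T}\Gamma^{-1}r)\det\Gamma\ge\det\Gamma>0 .$$
Thus adding a real positive semidefinite matrix to $I+Q$ cannot decrease its determinant. Because $(S_{\rm grp})_{jk}=\operatorname{sgn}(j-k)$, the matrix $I+Q+A^{1/2}RA^{1/2}$ is lower triangular with diagonal entries $1+2a_k$. Therefore
$$\det(I+Q)\le\prod_k(1+2a_k).\tag{17}$$

Combine (16) and (17), and apply the tangent bound $\ln(1+2s)\le\ln2+s-\frac12$ to all factors but the largest. This gives
$$m\ln2\le\ln(1+2a_{\max})+(K-1)(\ln2-\tfrac12)+m-a_{\max}.$$
Since $a_{\max}\le m\le K$, we conclude that
$$a_{\max}\le K(1-\ln2)+(K-1)(\ln2-\tfrac12)+\ln(1+2K)=\frac{K+1}2+\ln\Big(K+\frac12\Big).\qquad\square$$

**Lemma 9:** Put $b_k=k(k+1)$, and let
$$R_{jk}=R_{kj}=\sqrt{b_j/b_k}\quad(j\le k),\qquad a=(1,\ldots,1,K+1).$$
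Then $R$ is the Gram matrix of nonnegative unit vectors in $\mathbb R^K$, and every eigenvalue of $Q_{\rm grp}$ equals $2$. Hence $1/\kappa_{\rm grp}=(K+1)/2$.

*Proof:* The required vectors are $b_k^{-1/2}(\sqrt2,\sqrt4,\ldots,\sqrt{2k},0,\ldots,0)^{\mathrm T}$.

The matrix $Q_{\rm grp}$ is nonsingular and similar to $A(I+R\odot S_{\rm grp})$. Let the latter have an eigenvector with entries $\sqrt{b_k}\,\xi_k$ and eigenvalue $1/\lambda$. Put $s_k=\sum_{j\le k}b_j\xi_j$ and $s'_k=\sum_{j>k}\xi_j$. The eigenvalue equation becomes the linear backward recursion
$$\xi_k=\lambda a_k\Big(\frac{s_k}{b_k}-s'_k\Big),\qquad s_{k-1}=s_k-b_k\xi_k,\qquad s'_{k-1}=s'_k+\xi_k,$$
with $s'_K=0$ and $s_0=0$. If $s_K=0$, then all $\xi_k$ vanish. So we may normalize $s_K=K$. Define
$$e_k=\big((k+1)(1-(k+2)\lambda),\ \lambda\big).$$
The step $k=K$ gives $\xi_K=\lambda$ and $(s_{K-1},s'_{K-1})=e_{K-1}$.

For $1\le k<K$, the step applied to $e_k$ gives $\xi_k=\lambda(1-2(k+1)\lambda)/k$ and produces
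$$\Big((k+1)(1-2\lambda)(1-(k+1)\lambda),\ \frac{k+1}k\lambda(1-2\lambda)\Big)=\frac{k+1}k(1-2\lambda)\,e_{k-1}.$$
Since $e_0=(1-2\lambda,\lambda)$, we obtain $0=s_0=K(1-2\lambda)^K$. Thus $1/\lambda=2$. □

### 4.3 Realization by NMF Problems

**Lemma 10:** Let $R^0$ be the Gram matrix of nonnegative unit vectors $r_1,\ldots,r_K\in\mathbb R^K$, and let $a^0$ be a positive vector. There are nonnegative $2K\times2K$ matrices $X$ with regular pairs for which $a$ is proportional to $a^0$ and $R$ is arbitrarily close to $R^0$. These pairs can be chosen to minimize $F$ globally over $W,H\ge0$.

*Proof:* Let $U_1$ and $V_1$ be invertible $K\times K$ matrices with positive entries. Let $Z$ be a $K\times K$ matrix with zero diagonal and positive off-diagonal entries. Put
$$U=\begin{bmatrix}I\\U_1\end{bmatrix},\quad V=\begin{bmatrix}I\\V_1\end{bmatrix},\quad E=\begin{bmatrix}0&-ZV_1^{-1}\\-U_1^{-\mathrm T}Z&U_1^{-\mathrm T}ZV_1^{-1}\end{bmatrix},\quad X=UV^{\mathrm T}+sE .$$
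For small $s>0$, the matrix $X$ is nonnegative. Direct multiplication gives
$$\nabla_WF(U,V)=s\begin{bmatrix}Z\\0\end{bmatrix},\qquad\nabla_HF(U,V)=s\begin{bmatrix}Z^{\mathrm T}\\0\end{bmatrix}.$$
So (R1) holds, and $\beta_k=s\sum_jZ_{kj}$.

Take $U_1$ to be a large multiple of a matrix close to $[r_1,\ldots,r_K]$, and $V_1$ a large multiple of a matrix close to the all-ones matrix. Then $R$ is close to $R^0$. By (6), the row sums of $Z$ can be chosen so that $a$ is proportional to $a^0$ for every $s$. We fix these choices and let $s$ be small.

Next we verify (R2). Let $\mathcal C$ be the closed cone of directions $\xi=(\dot W,\dot H)$ that are nonnegative at the active entries and satisfy $\dot W_{kk}=0$ for $k\le K$. Suppose that $\xi\in\mathcal C$ and $\dot WV^{\mathrm T}+U\dot H^{\mathrm T}=0$. The upper left block of this equation forces the upper halves of $\dot W$ and $\dot H$ to vanish. The off-diagonal blocks then force the lower halves to vanish. By compactness, there is $\gamma>0$, independent of $s$, such that
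$$\|\dot WV^{\mathrm T}+U\dot H^{\mathrm T}\|_{\mathrm F}\ge\gamma\|\xi\|_{\mathrm F},\qquad\xi\in\mathcal C.\tag{18}$$
By (15) and (18), $G_0$ is positive definite on the free directions in $\mathcal C$ when $s$ is small. These directions form a complement of the span of the $n_k$. Moreover $G_0n_k=0$, because the gradient at the free entries vanishes at every scaling of $(U,V)$. This proves (R2).

Finally we prove global optimality. For $(W,H)=(U,V)+\xi$ with $\xi\in\mathcal C$,
$$F(W,H)-F(U,V)=\tfrac12\|WH^{\mathrm T}-UV^{\mathrm T}\|_{\mathrm F}^2+\langle\nabla F(U,V),\xi\rangle-s\langle E,\dot W\dot H^{\mathrm T}\rangle .\tag{19}$$
The middle term is nonnegative. By (18), the whole expression is nonnegative for small $s$ and all $\xi\in\mathcal C$ in a neighborhood of $0$ that does not depend on $s$.

Suppose that nonnegative pairs with smaller error exist along a sequence $s\to0$. Their products tend to $UV^{\mathrm T}$. Without changing the products we may assume $\|w_k\|=\|h_k\|$, and then the pairs are bounded by nonnegativity. A subsequence converges to a nonnegative factorization $WH^{\mathrm T}=UV^{\mathrm T}$.

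The upper left block of this equation shows that the upper half of $W$ has a nonnegative inverse, so it is a scaled permutation matrix. The off-diagonal blocks then show that $(W,H)=(U,V)$ up to permutation and scaling. After permuting and scaling, the subsequence thus tends to $(U,V)$ and satisfies $W_{kk}=1$. This contradicts the nonnegativity of (19). □

*Proof of Theorem 2:* Lemmas 6 and 10 give $\kappa_\sigma>1/K$ and $\sup\kappa_\sigma=1+\|S_\sigma\|^2$. Pick's inequality [17] states that a real skew-symmetric $K\times K$ matrix with entries in $[-1,1]$ has norm at most $\cot(\pi/2K)$. This gives the upper bound in statement 1. For $\omega=e^{\mathrm i\pi/K}$,
$$\sum_{k=1}^K\operatorname{sgn}(j-k)\,\omega^k=\frac{\omega+1}{\omega-1}\,\omega^j=-\mathrm i\cot(\pi/2K)\,\omega^j,$$
so the grouped order attains it.

Statement 2 follows from Lemmas 8, 9 and 10.

The matrix $Q_{\rm ANLS}$ is positive semidefinite with diagonal $a$. Its largest eigenvalue therefore lies between $a_{\max}$ and $\sum_ka_k\le Ka_{\max}$. It equals $Ka_{\max}$ when $R$ is the all-ones matrix and all $a_k$ are equal, so Lemma 10 gives statement 3.

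Statement 4 is Lemma 7. The last assertion holds because all lower bounds on the suprema came from Lemma 10. □

## 5. Examples

For $K=2$ the comparison is explicit. Put $b=a_{\min}/a_{\max}$ and $r=R_{12}$. The characteristic polynomial of $Q_{\rm grp}/a_{\max}$ is $\mu^2-(1+b)\mu+b(1+r^2)$. Hence
$$\kappa_{\rm grp}=\begin{cases}\frac12\big(1+b+\sqrt{(1-b)^2-4br^2}\big)&\text{if }(1-b)^2\ge4br^2,\\[1mm] 2b(1+r^2)/(1+b)&\text{otherwise.}\end{cases}$$
It follows that $\kappa_{\rm grp}>1$ exactly when $a_{\max}/a_{\min}<1+2r^2$. Among correlated components, similar values of $a_k$ favor (2) and dissimilar values favor (3).

Table 1 evaluates Theorem 2 for several values of $K$.

**Table 1** Limiting time constants relative to the interleaved order.

| $K$ | Grouped, worst case | Grouped, Lemma 9 | ANLS, worst case | Mirrored, every case |
|---|---|---|---|---|
| 2 | 2 | 0.667 | 2 | 1 |
| 5 | 10.5 | 0.333 | 5 | 1 |
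| 10 | 40.9 | 0.182 | 10 | 1 |
| 20 | 162.4 | 0.095 | 20 | 1 |

In the experiments of [4], the ratio of the average numbers of rounds of (3) and (2) was 2.1 to 4.0 for random data ($K=10$) and 2.4 for facial images ($K=5$). It was 0.95 for documents ($K=6$) and 0.75 for diagnostic data ($K=2$). These values lie within the bounds of Theorem 2. However, they count complete runs at fixed $\epsilon$, so they are not a test of our local and asymptotic results.

## 6. Conclusion

We have determined the leading term of the local convergence rate of GSHALS near a regular pair as $\epsilon\to0$, for every column order. Orders without crossings, including the interleaved and mirrored orders, share one rate. Relative to them, the grouped order ranges from about $K/2$ times faster to about $4K^2/\pi^2$ times slower, and ANLS is never faster.

The analysis concerns the algorithm without a rescaling step such as that of [11], and it does not cover the initial phase of a run. A remaining problem is to close the logarithmic gap in statement 2 of Theorem 2.
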